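# Noise Thresholds for Cluster Trees on Manifolds

Claude

*Autonomous unpublished manuscript*

> Points are drawn from a density on an unknown $d$-dimensional manifold of reach $\tau$, and each is moved by at most $\theta$ before it is observed. We ask what independence between signal and noise is worth when the goal is to recover the $(\sigma,\epsilon)$ separated clusters of the latent points. If the conditional moments of the noise of order less than $p$ do not depend on the latent point, the largest tolerable $\theta$ is, up to constants,
> $$\theta_p=\min\big(\epsilon^{1/p}\sigma,\ \epsilon^{\frac12+\frac1{2p}}\tau\big).$$
> Below this radius one estimator succeeds for every $p$, with a polynomial sample size that does not depend on the ambient dimension. Above it the tree is not identifiable. For fully independent noise the threshold is $\min(\sigma,\tau\sqrt\epsilon)$, and beyond it the sample size must be exponential in $\theta/(\tau\sqrt\epsilon)$. When the noise law is known, we show that this exponent is correct up to logarithmic factors.

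## 1 Introduction

The cluster tree of a density records how the connected components of its upper level sets merge as the level falls. Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman [1] studied its estimation on an unknown manifold. They also introduced a latent version of the problem: one observes $Y_i=X_i+\eta_i$ with $|\eta_i|\le\theta$, and must arrange the observations according to the clusters of the unobserved $X_i$. They showed that robust single linkage does this when $\theta\lesssim\min(\epsilon\sigma,\epsilon^2\tau)$. Here $\sigma$ is the width of the valleys between clusters and $\epsilon$ is their relative depth.

Their model takes the noise to be independent of the signal, but their proof uses only the bound on $|\eta_i|$. This suggests a question. *How much more noise can be tolerated by using independence, and how much of the gain survives if independence holds only in part?*

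Partial independence is common. Rounding to a grid gives an error that is a function of the signal. Stochastic rounding gives an error that is centered, but whose variance depends on the signal. Adding $p-1$ independent uniform dithers before rounding makes the first $p-1$ moments of the error independent of the signal [2]. We show that each additional moment changes the threshold by a power of $\epsilon$.

| What is known about $\eta$ given $X$ | Noise threshold |
|---|---|
| bounded | $\min(\epsilon\sigma,\ \epsilon\tau)$ |
| constant mean | $\min(\epsilon^{1/2}\sigma,\ \epsilon^{3/4}\tau)$ |
| constant mean and covariance | $\min(\epsilon^{1/3}\sigma,\ \epsilon^{2/3}\tau)$ |
| constant moments of order $<p$ | $\min(\epsilon^{1/p}\sigma,\ \epsilon^{(p+1)/(2p)}\tau)$ |
| independent | $\min(\sigma,\ \epsilon^{1/2}\tau)$ |

The first four rows are thresholds for identifiability. The last is the point at which the sample size starts to grow exponentially.

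### 1.1 Contributions

1. We give an estimator that attains every row of the table, without knowing $p$ or any moment of the noise (Theorem 5).
2. For every finite $p$ and $\theta\ge C\theta_p$, we construct two models with incompatible cluster trees and exactly the same law of $Y$ (Theorem 12(a)).
3. For independent noise, we show that every estimator needs $\exp(c\theta/(\tau\sqrt\epsilon))$ samples, even if it knows the noise law (Theorem 12(b)).
4. For a known noise law, we match this exponent up to logarithmic factors (Theorem 15).

### 1.2 Related Work

Consistency for cluster trees was formulated by Hartigan [3]. Chaudhuri and Dasgupta [4] introduced $(\sigma,\epsilon)$ separation and robust single linkage. For noiseless data on an unknown manifold, level sets are studied in [5] and pointwise density estimation in [6]. Besold and Spokoiny [7] allow bounded noise in a related clustering problem, with error terms that are linear in the noise radius. The closest result to ours is the additive noise theorem of [1], recalled below. We know of no earlier lower bound on the noise radius for that problem.

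Estimation of the manifold, or of the measure in Wasserstein distance, has been studied under normal or nearly normal noise [8, 9, 10] and under independent additive noise [11, 12]. Our noise may point in any direction.

Several ingredients of our proofs come from elsewhere. The weight in our estimator is an approximate calibration, in the spirit of [13]. Genovese et al. [11] hide a sinusoidal manifold under Gaussian noise to bound the Hausdorff risk from below. We hide a difference in *volume*, using a phase correction modeled on Kuiper's corrugations [14]. The smooth noise in Theorem 12(b) is the Ehrenpreis cutoff [15]. The case $p=2$ of Lemma 14 is related to the second-order transport duality of [16], and Lemma 16 uses Barron's Fourier argument [17].

## 2 Background and Assumptions

Let $M\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold without boundary, with $d<D$ and reach at least $\tau$. Let $P$ have density $f$ with respect to volume on $M$. We assume no smoothness of $f$ and no bounds on it. Balls are closed. For $Z\subset M$, let $Z_{M,\sigma}$ be the set of points of $M$ within Euclidean distance $\sigma$ of $Z$.

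**Definition 1** ([4, 1]). Connected sets $A,A'\subset M$ are *$(\sigma,\epsilon)$ separated* if there is a nonempty $S\subset M$ that meets every path in $M$ from $A$ to $A'$ and satisfies
$$\sup_{S_{M,\sigma}}f<(1-\epsilon)\inf_{A_{M,\sigma}\cup A'_{M,\sigma}}f.$$
The infimum is the *level* of the pair.

The pairs $(X_i,\eta_i)$ are i.i.d., with $X_i\sim P$ and $|\eta_i|\le\theta$. We observe $Y_i=X_i+\eta_i$.

**Definition 2.** The noise has *order $p$* if $\mathbb E[q(\eta)\mid X=x]$ does not depend on $x$ for any polynomial $q$ of degree less than $p$. It has *order $\infty$* if it is independent of $X$.

Every bounded noise has order 1. The model of [1] is order $\infty$. We write $\Phi$ for the marginal law of $\eta$, and set $\theta_\infty=\min(\sigma,\tau\sqrt\epsilon)$.

**Definition 3.** A *tree* is a family of subsets of $\{1,\dots,n\}$, including the empty set, any two of which are nested or disjoint. It is *$(\sigma,\epsilon,\lambda)$ correct* if, for every $(\sigma,\epsilon)$ separated pair of level at least $\lambda$, the sets $\{i:X_i\in A\}$ and $\{i:X_i\in A'\}$ lie in disjoint members of the tree.

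**Theorem 4** ([1]). *Let $\rho_0=\min(\sigma/7,\tau/24,\epsilon\tau/(144d))$ and $\theta\le\epsilon\rho_0/(24d)$. With high probability, robust single linkage resolves the latent $(\sigma,\epsilon)$ separated clusters at level $\lambda$ from a sample of size of order $1/(\lambda\epsilon^2\rho_0^d)$, up to logarithms and factors depending on $d$.*

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and, when it is finite, on $p$. In particular they do not depend on $D$.

## 3 Clustering under Noise of Order $p$

Let $\rho=\min(\sigma,\tau)$.

**Theorem 5.** *Let $p\in\{1,2,\dots,\infty\}$, $0<\epsilon,\delta\le1/2$ and $n\ge2$. Suppose that the noise has order $p$, that $\theta\le c\,\theta_p$, and that*
$$n\ \ge\ \frac{C\log(n/\delta)}{\lambda}\left(\frac1{\epsilon^2\rho^d}+\frac1{\epsilon^{1+d/2}\tau^d}\right).\tag{1}$$
*Then the algorithm in Figure 1 is $(\sigma,\epsilon,\lambda)$ correct with probability at least $1-\delta$.*

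We make three remarks.

1. For fixed $\sigma$ and $\tau$, under the hypotheses of Theorem 4, the tolerated radius grows from $\epsilon^2$ to $\epsilon^{1/2}$. The sample size falls from $\epsilon^{-2-d}$ to $\epsilon^{-2}+\epsilon^{-1-d/2}$.
2. The second term of $\theta_p$ has a simple origin. A corrugation of wavelength $h=\tau\sqrt\epsilon$ and height $a=\tau\epsilon$ is compatible with the reach, and changes volume by a factor $1+\Theta(\epsilon)$. Section 4 shows that noise of order $p$ can conceal it once $\theta^p\gtrsim ah^{p-1}$.
3. The algorithm uses $d,\sigma,\tau$ and $\epsilon$. It involves a minimization that we do not claim can be done efficiently.

For the rest of this section we rescale so that $\tau=1$. Put
$$r=c_1\rho,\qquad h=c_2\min(r,\sqrt\epsilon).$$
The large constant $C_0$ below and the small constants $c_1,c_2$ are chosen in that order, and depend only on $d$.

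Fix a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ supported in the open unit ball, and let $w(t)=\chi(t/r)^2$. Let $\kappa_h$ be a fixed smooth even probability density on $\mathbb R^d$, rescaled to have support in $B(0,h)$. For a $D\times d$ matrix $H$, let $J(H)=\sqrt{\det(I+H^\top H)}$.

A *sheet at $z$* is a pair $(U,g)$ of the following kind.

- $U$ is a $D\times d$ matrix with orthonormal columns. It defines coordinates $t=U^\top(y-z)$ and $v=y-z-Ut$.
- $g=g_0*\kappa_h$ on $\{|t|\le4r\}$, where $g_0:\{|t|\le5r\}\to(\operatorname{range}U)^\perp$ satisfies $|\nabla g_0|\le C_0r$ and $|\nabla^2g_0|\le C_0$.

The sheet *fits* if $|v-g(t)|\le h$ at every observation in $B(z,3r)$. Its weight function and weighted volume are
$$\phi(y)=w(t)+\langle b(t),v-g(t)\rangle,\qquad V=\int w\,J(\nabla g)\,dt\asymp r^d,$$
where
$$b=\frac{\operatorname{div}\big(w\,(\nabla J)(\nabla g)\big)}{J(\nabla g)}.$$
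The divergence is taken row by row, so $b(t)$ is orthogonal to the range of $U$. We set $\phi=0$ for $|t|>r$, and write $\phi_+=\max(\phi,0)$.

> **Figure 1: Calibrated Single Linkage**
>
> 1. For each $i$, compute the following infimum over all fitting sheets at $Y_i$:
> $$\hat f_i=\inf\ \frac1{(n-1)V}\sum_{j\ne i}\phi_+(Y_j)\,\mathbb I\{|Y_j-Y_i|\le3r\}.$$
> 2. For $\ell\ge0$, let $G_\ell$ have vertices $\{i:\hat f_i\ge\ell\}$, with an edge $ij$ whenever $|Y_i-Y_j|\le r$.
> 3. Return the connected components of all the graphs $G_\ell$.

The term containing $b$ makes the sheet nearly minimize $\phi$-weighted volume. A wrong sheet therefore cannot lower the score much, while translating the right sheet changes the score only at second order. Independent noise is a mixture of translations. Noise of order $p$ differs from such a mixture only through a Taylor remainder of order $p$.

### 3.1 Technical results

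We have $\theta_p\le\min(\rho,\sqrt\epsilon)$ and, for finite $p$, $\theta_p^p\le\epsilon\min(\rho^p,\epsilon^{(p-1)/2})$. So the hypothesis on $\theta$ gives
$$\theta\le h/10,\qquad \theta^p(r^{-p}+h^{1-p})\le c'\epsilon\quad(p<\infty),\tag{2}$$
where $c'$ can be made as small as we wish.

**Lemma 6** (Local graphs). *There is $c_0>0$ with the following property. Let $x\in M$, and let $\Pi$ be a $d$-dimensional subspace within distance $\alpha\le c_0$ of every unit vector of $T_xM$. Then there is $u:\Pi\cap B(0,c_0)\to\Pi^\perp$ with $u(0)=0$, $|\nabla u(0)|\le C\alpha$ and $|\nabla^2u|\le C$, whose graph $\{x+t+u(t)\}$ lies in $M$ and contains $M\cap B(x,c_0)$. In particular, $\operatorname{vol}(M\cap B(x,s))\asymp s^d$ for $s\le c_0$.*

*Moreover, points of $M$ at distance $s\le1/2$ are joined by a path in $M$ of length at most $2s$.*

*Proof.* These facts are standard. By [18, Propositions 6.1 and 6.3], the second fundamental form has norm at most 1, and the geodesic distance is at most $1-\sqrt{1-2s}\le2s$. Hence all tangents and secants of $M\cap B(x,2c_0)$ make an angle $O(c_0)$ with $\Pi$. Projection of this set to $x+\Pi$ is thus an injective local diffeomorphism that nearly preserves distances, and its image contains the ball of radius $c_0$. The bounds on $u$ follow from those on the slope and the second fundamental form. ∎

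**Lemma 7** (Calibration). *There is $c_*>0$ such that every sheet has the following properties.*

*(i) On the tube $\{|t|\le4r,\ |v-g(t)|\le5h\}$, we have $-Ch^2\le\phi\le C$ and $|\nabla^k\phi|\le C_k(r^{-k}+h^{1-k})$.*

*(ii) Let $\Sigma$ be a smooth graph $v=u(t)$ over $|t|\le r$, with $|\nabla u|\le c_*$ and $|u-g|\le5h$. Then*
$$-Ch^2V\ \le\ \int_\Sigma\phi-V\ \le\ Ch^2V+C\int_{|t|\le r}|\nabla u-\nabla g|^2.$$

*Proof.* The function $J$ is a fixed smooth function of the $d\times d$ matrix $H^\top H$, and $J(H)=1+|H|^2/2+O(|H|^4)$ in the Frobenius norm. So on a ball $|H|\le c_*$ its derivatives are bounded independently of $D$, its Hessian lies between $I/2$ and $2I$, and $|\nabla J(H)|\le2|H|$. We take $c_1$ so small that $C_0r\le c_*\le1$.

Mollification gives $|\nabla^kg|\le C_kh^{2-k}$ for $k\ge2$. Also $|\nabla g|\le C_0r$ and $|\nabla w|\le C\sqrt w/r$. The product and chain rules now give
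$$|b|\le C\sqrt w,\qquad|\nabla^kb|\le C_kh^{-k}.\tag{3}$$
On the tube, $|\nabla^k(v-g(t))|\le C_kh^{1-k}$ for all $k\ge0$, and $\phi\ge w-Ch\sqrt w\ge-Ch^2$. This proves (i).

For (ii), let $e=u-g$. Integration by parts gives
$$\int\langle b,e\rangle J(\nabla g)=-\int w\,\langle(\nabla J)(\nabla g),\nabla e\rangle.$$
Therefore
$$\int_\Sigma\phi-V=\int w\Big[J(\nabla u)-J(\nabla g)-\langle(\nabla J)(\nabla g),\nabla e\rangle\Big]+\int\langle b,e\rangle\big[J(\nabla u)-J(\nabla g)\big].$$
The first bracket lies between $|\nabla e|^2/4$ and $|\nabla e|^2$. By (3), the second integrand has absolute value at most
$$Ch\sqrt w\,|\nabla e|\le w|\nabla e|^2/4+Ch^2.$$
Both inequalities follow. ∎

Now fix $i$, and write $x=X_i$, $z=Y_i$ and $M_x=M\cap B(x,2r)$. Call a sheet at $z$ *faithful* if $|v-g(t)|\le4h$ on $M_x$. This property does not depend on the other observations.

The *true sheet* takes $U$ to span $T_xM$, and takes $g_0$ to be the function whose graph is $M$ near $x$. It is a sheet if $C_0$ is large. Since $|g-g_0|\le Ch^2$, it is faithful. It also fits, because $y\mapsto v-g(t)$ is 2-Lipschitz and $Ch^2+2\theta\le h$.

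For a function $F$, let
$$\Gamma(F)=\int_{M_x}\mathbb E[F(\xi+\eta)\mid X=\xi]\,d\!\operatorname{vol}(\xi).$$

**Lemma 8** (Bias). *Every faithful sheet has $\Gamma(\phi)\ge(1-\epsilon/8)V$. The true sheet has $\Gamma(\phi_+)\le(1+\epsilon/8)V$.*

*Proof.* Take a faithful sheet and a unit vector $e\in T_xM$. Some $\xi\in M_x$ satisfies $|\xi-x-re|\le Cr^2$, and faithfulness gives $|v(\xi)-v(x)|\le8h+Cr^2$. Thus $e$ is within $8h/r+Cr$ of the range of $U$. This is small by the choice of $c_1$ and $c_2$. By Lemma 6, $M_x$ lies on a graph $v=u(t)$ of slope at most $c_*$, and contains the part of that graph with $|t|\le3r/2$.

For a fixed vector $\eta$ with $|\eta|\le\theta$, the part of $M_x+\eta$ over $|t|\le r$ is the graph of
$$u_\eta(t)=u(t-U^\top\eta)+(I-UU^\top)\eta,$$
and $|u_\eta-g|\le5h$. Lemma 7(ii) gives $\int_{M_x+\eta}\phi\ge(1-Ch^2)V$. For the true sheet we also have $|\nabla u_\eta-\nabla g|\le C(h+\theta)$, so the same integral is at most $(1+Ch^2)V$. Average these bounds over $\eta\sim\Phi$.

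If $p=\infty$, the average equals $\Gamma(\phi)$. If $p<\infty$, expand $\phi(\xi+\eta)$ in $\eta$ to degree $p-1$. The Taylor polynomial has the same mean under the conditional law of $\eta$ as under $\Phi$. The ball $B(\xi,\theta)$ lies in the tube of Lemma 7(i), so the average differs from $\Gamma(\phi)$ by at most
$$C\theta^p(r^{-p}+h^{1-p})V.$$
Finally, $\Gamma(\phi_+)\le\Gamma(\phi)+Ch^2V$. The lemma follows from (2) and $h^2\le c_2^2\epsilon$. ∎

Let $\underline f_i$ and $\overline f_i$ be the infimum and supremum of $f$ on $M\cap B(X_i,4r)$. The next lemma is proved in Section 6.1.

**Lemma 9** (Uniform convergence). *With probability at least $1-\delta$, the following hold for every $i$.*

*(a) $\hat f_i\le(1+\epsilon/4)\max(\overline f_i,\lambda/2)$.*

*(b) If $\underline f_i\ge\lambda$, then $\hat f_i\ge(1-\epsilon/4)\underline f_i$, and every point of $M\cap B(X_i,r)$ is within $r/5$ of a latent point.*

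### 3.2 Separation and Connectedness

This subsection uses only the conclusions of Lemma 9, together with $\theta\le r/10$ and $7r\le\rho$. Let $A,A'$ be separated by $S$, with level $\lambda_*\ge\lambda$. Put $\ell=(1-\epsilon/4)\lambda_*$.

**Lemma 10** (Separation). *No component of $G_\ell$ contains indices $i,j$ with $X_i\in A$ and $X_j\in A'$.*

*Proof.* If $X_k$ is within $3r$ of $S$, then (a) gives $\hat f_k\le(1+\epsilon/4)(1-\epsilon)\lambda_*<\ell$, so $k$ is not a vertex. The latent endpoints of an edge are within $r+2\theta$ of each other. They are therefore joined by a path in $M$ of length at most $3r$, and this path must avoid $S$. A path in $G_\ell$ from $i$ to $j$ would thus give a path in $M$ from $A$ to $A'$ that avoids $S$. ∎

**Lemma 11** (Connectedness). *The set $\{i:X_i\in A\}$ lies in one component of $G_\ell$, and likewise for $A'$.*

*Proof.* By (b), every index whose latent point is within $r$ of $A$ is a vertex. Let $\mathcal C$ be the component of some $i$ with $X_i\in A$. Let $A^*$ consist of the points of $A$ within $r/5$ of some $X_j$ with $j\in\mathcal C$.

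Suppose that $a\in A^*$, with associated index $j$, and that $a'\in A$ is within $r/5$ of $a$. By (b) at $j$, some $X_k$ is within $r/5$ of $a'$. Then $k$ is a vertex and $|Y_j-Y_k|\le3r/5+2\theta\le r$, so $a'\in A^*$. Hence $A^*$ is nonempty, open and closed in $A$, and so equals $A$. Every index with latent point in $A$ therefore belongs to $\mathcal C$. ∎

Lemmas 9–11 prove Theorem 5.

## 4 Lower bound instances for all algorithms

An estimator *fails* if its tree is not $(\sigma,\epsilon,\lambda)$ correct.

**Theorem 12.** *Let $D>d$, $\epsilon\le c$, $\lambda\le c\max(\sigma,\tau)^{-d}$ and $n\ge C$. In each of the following cases, every estimator fails with probability at least $1/3$ in some model with reach at least $\tau$ and noise of order $p$ and radius at most $\theta$.*

*(a) $p<\infty$ and $\theta\ge C\theta_p$.*

*(b) $p=\infty$ and $n\le c\exp\big(c\,\theta/(\tau\sqrt\epsilon)\big)$.*

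*(c) $p=\infty$ and $\theta\ge4\sigma$.*

*This remains true if the estimator is given the noise moments of order less than $p$ in (a), or the noise law in (b) and (c).*

### 4.1 Incompatible trees

It suffices to work in $\mathbb R^{d+1}$, with coordinates $(x,x',v)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. Units will always be chosen so that $\sigma\le1$. Fix a compact smooth hypersurface $M_0$ of reach at least 2 that agrees with $\{v=0\}$ inside $B(0,20)$.

A *profile* is a pair $(m,u)$ of functions of $x$ such that:

- $0\le m\le3$, $m$ is supported in $[-10,10]$, and $m\ge1/2$ on $[-9,9]$;
- $u$ is smooth on $[-11,11]$, with $|u|+|u'|\le c$ and $|u''|\le c/\tau$.

Displace $M_0$ vertically by $u(x)$ times a fixed cutoff that equals 1 on $\{|x|\le10,|x'|\le2,v=0\}$ and is supported within distance $1/2$ of that set. Call the result $M$.

A diffeomorphism $F$ with $|\nabla F-I|\le c$ and $|\nabla^2F|\le c/\tau$ maps sets of reach at least $2\tau$ to sets of reach at least $\tau$ [19, Theorem 4.19]. So $M$ has reach at least $\tau$ when $\tau\le1$. When $u=0$, any $\tau$ can be obtained by dilating $M_0$.

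Let $X=(x,x',u(x))$, where $x$ has density proportional to $m$, and $x'$ is independent of $x$ and uniform on $|x'|\le2$. On this patch the density of $X$ on $M$ is proportional to
$$\bar m=m/\sqrt{1+u'^2},$$
and elsewhere it is zero. The profile *leans right* if
$$\sup_{[2,4]}\bar m<(1-\epsilon)\inf_{[-8,3/2]\cup[5,8]}\bar m.$$
It *leans left* if the mirror image of this condition holds.

**Lemma 13.** *Let one profile lean right and another lean left. Add noise of radius at most $1/8$ to each, and let $Q_+,Q_-$ be the resulting laws of $Y$. For every estimator, the two failure probabilities sum to at least $1-3e^{-cn}-n\,\mathrm{TV}(Q_+,Q_-)$.*

*Proof.* In the first model, let $A$ and $A'$ be the parts of the patch with $|x'|\le1$ and with $x\in[-7,1/2]$ and $x\in[6,7]$ respectively. They are $(1,\epsilon)$ separated by $M\cap\{x=3\}$, at a level of at least $c$. Hence they are also $(\sigma,\epsilon)$ separated. The mirror statement holds in the second model.

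Let $I_1,I_2,I_3$ index the observations with $|x'|\le1/2$ and with $x$ within $1/4$ of $-6.5$, $0$ and $6.5$ respectively. All three sets are nonempty, except with probability $3e^{-cn}$.

Success in the first model requires a member of the tree that contains $I_1\cup I_2$ and misses $I_3$. Success in the second requires a member that contains $I_2\cup I_3$ and misses $I_1$. When the three sets are nonempty, two such members would be neither nested nor disjoint. The lemma follows from $\mathrm{TV}(Q_+^n,Q_-^n)\le n\,\mathrm{TV}(Q_+,Q_-)$. ∎

### 4.2 Noise that conceals a difference exactly

**Lemma 14.** *Let $p<\infty$ and $s>0$. Let $(m_\pm,u_\pm)$ be profiles with $|u_\pm|\le cs$ and $|m_+-m_-|\le cm_-$. Suppose that, for $0\le j<p$, there are smooth functions $G_j$ with*
$$m_+u_+^j-m_-u_-^j=G_j^{(p-j)},\qquad|G_j|\le cs^pm_-.\tag{4}$$
*Then there are noises of order $p$ and radius at most $2s$, with the same moments of order less than $p$, for which $Q_+=Q_-$.*

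*Proof.* Let $\omega$ be the uniform density on $[-s,s]$. Choose a signed function $\varphi\in C_c^\infty(-s,s)$ with the same moments of order less than $p$ as $\omega$. By scaling, we may assume $|\varphi^{(k)}|\le Cs^{-k}\omega$ for $k\le p$.

Riesz representation on the polynomials of degree less than $p$ gives functions $\psi_j$, each a polynomial times $\omega$, with
$$\int q\,\psi_j=\frac1{j!}\int q^{(j)}\omega\qquad(\deg q<p).$$
They satisfy $\psi_0=\omega$ and $|\psi_j|\le Cs^{-j}\omega$. Put $G_j^+=G_j$ and $G_j^-=0$, and define
$$\begin{aligned}k_\pm(x;y,v)={}&m_-(x)\,(\omega-\varphi)(y-x)\,\omega(v)\\&+\sum_{j<p}\psi_j(v)\Big[m_\pm(x)u_\pm(x)^j\varphi(y-x)-G_j^\pm(x)\varphi^{(p-j)}(y-x)\Big].\end{aligned}$$

*Positivity.* By the hypotheses, $k_\pm=m_-(x)\omega(y-x)\omega(v)(1+O(c))$. This is nonnegative for small $c$.

*Moments.* Integrate against a polynomial $q(y,v)$ of total degree less than $p$. The first line contributes zero. So does each $G_j$ term, since it annihilates a monomial unless that monomial has degree at least $j$ in $v$ and at least $p-j$ in $y$. By Taylor's formula, the remaining terms give
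$$m_\pm(x)\iint q\big(x+y,\ u_\pm(x)+v\big)\,\omega(y)\omega(v)\,dy\,dv.$$
In particular $k_\pm(x;\cdot)/m_\pm(x)$ is a probability density. Given $X=(x,x',u_\pm(x))$, draw $(y,v)$ from it and set $Y=(y,x',v)$. The noise has radius at most $2s$. For every $x$, its conditional moments of order less than $p$ are those of $\omega\otimes\omega$.

*Equality of laws.* We have $G_j*\varphi^{(p-j)}=G_j^{(p-j)}*\varphi$. So (4) gives $\int k_+\,dx=\int k_-\,dx$, and hence $Q_+=Q_-$. ∎

### 4.3 The instances

Let $\varphi_{N,s}$ be the $N$-fold convolution of a fixed smooth even probability density, rescaled to have support in $[-s/N,s/N]$. It is supported in $[-s,s]$. Placing one derivative on each of $k$ factors gives
$$\|\varphi_{N,s}^{(k)}\|_1\le(C_1N/s)^k\qquad(k\le N),\tag{5}$$
with an absolute constant $C_1\ge1$.

Let $m^0$ equal 1 on $|x|<4.5$, equal 2 on $4.5\le|x|\le9.5$, and vanish elsewhere. Put $m=m^0*\varphi_{N,1/2}$. Then $m=1$ on $[-4,4]$, $m=2$ on $5\le|x|\le9$, and $m\ge1$ on $[-9,9]$. In part (a) we take $N=1$.

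**The flat instance.** Choose units with $\sigma=1$. Fix $G\in C_c^\infty(-9,9)$ with $G^{(p)}(x)=x$ on $[-8,8]$. Let
$$u_\pm=0,\qquad m_\pm=m\mp8\epsilon G^{(p)}.$$
These profiles lean right and left respectively, since $1-16\epsilon<(1-\epsilon)(1-12\epsilon)$. Lemma 14 applies with $G_0=-16\epsilon G$, with $G_j=0$ for $j\ge1$, and with $s=C\epsilon^{1/p}$. By Lemma 13, part (a) holds whenever $\theta\ge C\epsilon^{1/p}\sigma$.

**The corrugated instance.** Choose units with $\max(\sigma,\tau)=1$. For a large constant $K$, set
$$h=K\tau\sqrt\epsilon,\qquad a=\sqrt{160\epsilon}\;h.$$
Let $\beta_+:[-11,11]\to[1/3,2]$ be a fixed smooth function equal to $1-x/20$ on $[-8,8]$. Let $\beta_-(x)=\beta_+(-x)$. Define
$$\Theta_\pm(x)=\int_{-10}^x\frac{dy}{h\beta_\pm(y)},\qquad\Psi_\pm(x,\vartheta)=\vartheta+20\epsilon\,\beta_\pm(x)^{-2}\sin2\vartheta,$$
and
$$u_\pm(x)=a\sin\Psi_\pm(x,\Theta_\pm(x)),\qquad m_\pm(x)=m(x)\,\partial_\vartheta\Psi_\pm(x,\Theta_\pm(x)).$$
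Since $|u_\pm''|\le Ca/h^2\le C/(K\tau)$, these are profiles once $K$ is large and then $\epsilon$ is small.

We have $u_\pm'^2=160\epsilon\beta_\pm^{-2}\cos^2\Theta_\pm+O(\epsilon^2)$. The identity $\cos2\Theta-2\cos^2\Theta=-1$ cancels the oscillation in the density, leaving
$$\bar m_\pm=m\,\big(1-40\epsilon\beta_\pm^{-2}+O(\epsilon^2)\big).$$
The function $40\beta_+^{-2}$ is increasing on $[-8,8]$, and gains more than 2 between $3/2$ and $2$. So the two profiles lean right and left. They still do after a perturbation of $m_\pm$ of size $o(\epsilon)$.

Although their densities differ, the two profiles have the same distribution of heights when averaged over the phase $\vartheta$. To state this, let $\mu_j=\frac1{2\pi}\int_0^{2\pi}\sin^j\vartheta\,d\vartheta$ and $R_j^\pm=\partial_\vartheta\Psi_\pm\,\sin^j\Psi_\pm-\mu_j$. A change of variables gives
$$m_\pm u_\pm^j=a^jm\,\big[\mu_j+R_j^\pm(x,\Theta_\pm(x))\big],\qquad\int_0^{2\pi}R_j^\pm(x,\vartheta)\,d\vartheta=0.\tag{6}$$

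Section 6.2 deduces from (6) that, after an $o(\epsilon)$ perturbation of $m_+$, Lemma 14 applies with
$$s=C(ah^{p-1})^{1/p}\asymp\tau\epsilon^{(p+1)/(2p)}.$$
Together with Lemma 13 and the flat instance, this proves (a).

For (b), we may assume $\theta<4\sigma$ in view of (c). Put $s=\min(\theta/2,1/16)$, so that $s\ge c\theta$. Add independent noise with density $\varphi_{N,s}$ to each of the coordinates $x$ and $v$. Section 6.3 shows that, for a suitable $N=\lfloor cs/h\rfloor$,
$$\mathrm{TV}(Q_+,Q_-)\le Ce^{-N}\qquad\text{provided }N\ge2.\tag{7}$$
Lemma 13 then proves (b). If $N<2$, the range of $n$ in (b) is empty for a suitable choice of constants.

**The label-swapping instance.** For (c), take $\sigma=1$ and $u=0$, and let $m$ be the indicator of $2\le|x|\le6$. The two sets $\{|x\pm4|\le1,|x'|\le1\}$ in the patch are separated by $M\cap\{x=0\}$. Let the noise add $\pm4$ to $x$ with equal probability.

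Except with probability $3e^{-cn}$, there are observations with $|x'|\le1$ and with $x$ within 1 of each of $-8$, $0$ and $8$. Take the first of each kind. Given all the data, the middle one comes from either set with probability $1/2$. As in Lemma 13, no tree is correct in both cases. This proves (c). ∎

## 5 A modified algorithm for the known noise case

For a known noise law, the exponent in Theorem 12(b) is correct up to logarithms. We again take $\tau=1$.

**Theorem 15.** *Let $M\subset B(0,R)$. Suppose the noise is independent of $X$, has known law, and has radius $\theta\le c\rho$. Let $\epsilon,\delta\le1/2$, $\lambda\le1$ and $L=\log(1/(\epsilon\lambda\rho\delta))$. Then some estimator is $(\sigma,\epsilon,\lambda)$ correct with probability at least $1-\delta$, provided*
$$\log n\ge C_{D,R}\,L^2\,(1+\theta/\sqrt\epsilon).$$

*Proof.* Keep $r=c_1\rho$. By Section 3.2, it suffices to produce scores satisfying Lemma 9. The covering statement in that lemma holds by the argument of Section 6.1.

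Take $h=c\min(\sqrt\epsilon,r/\sqrt L)$ and $\mathcal K(y)=(2\pi h^2)^{-d/2}e^{-|y|^2/(2h^2)}$. Let $z$ be at distance $a\le2\theta$ from $M$, with nearest point $x$. Write $M$ as a graph over $T_xM$. Its area element is $1+O(|t|^2)$, and its points $y$ satisfy $|y-z|^2\ge a^2+(1-Ca)|t|^2$. Hence
$$\int_{M\cap B(x,r)}\mathcal K(y-z)\,d\!\operatorname{vol}(y)\le\exp\Big(-\frac{a^2}{2h^2}+Ca+Ch^2\Big)\le1+Ch^2.$$
When $a=0$, we also have $|y-z|^2\le|t|^2+C|t|^4$, so the integral is at least $1-\epsilon/16$. Points outside $B(x,r)$ contribute at most $\epsilon\lambda/100$ to $\mathcal K*P(z)$.

Consequently, if $\hat F$ is uniformly within $\epsilon\lambda/50$ of $\mathcal K*P$, then the scores $\hat f_i=\sup_{|z-Y_i|\le\theta}\hat F(z)$ have the required properties. It remains to construct $\hat F$. From here on, constants may depend on $D$ and $R$.

With hats on measures denoting characteristic functions,
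$$\mathcal K*P(z)=(2\pi h^2)^{-d/2}\,\mathbb E_\xi\big[e^{-i\langle\xi,z\rangle}\hat P(\xi)\big],\qquad\xi\sim\mathcal N(0,h^{-2}I_D).$$
Discarding $|\xi|>T=C\sqrt L/h$ costs at most $\epsilon\lambda/100$.

We use the minimum modulus theorem [20, Chapter I, Theorem 11]. It states that if $F$ is entire, $F(0)=1$ and $0<\gamma<1$, then
$$\log|F(\zeta)|\ge-\Big(2+\log\frac{3e}{2\gamma}\Big)\log\max_{|\zeta'|=2eT'}|F(\zeta')|$$
for all $|\zeta|\le T'$ outside a family of discs whose radii sum to at most $4\gamma T'$.

Apply it to $F(\zeta)=\hat\Phi(\zeta\xi/|\xi|)$, which satisfies $|F(\zeta)|\le e^{\theta|\zeta|}$, with $T'=T+1$ and $\gamma=1/(16T')$. For each $0<|\xi|\le T$, we obtain a circle of radius at most 1 about $|\xi|$ on which $|F|\ge\exp(-C\theta T\log T)$.

By the mean value property, the average of $e^{i\zeta\langle\xi/|\xi|,Y\rangle}/F(\zeta)$ over this circle is an unbiased estimate of $\hat P(\xi)$. It is bounded by $C\exp(C\theta T\log T)$. Insert its sample mean in the truncated formula and take the real part to define $\hat F$. The expected supremum of the stochastic error is at most
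$$Ch^{-d}\exp(C\theta T\log T)/\sqrt n.$$
Since $\log(1/h)\le CL$ and $\theta T\log T\le CL^2(1+\theta/\sqrt\epsilon)$, Markov's inequality completes the proof. ∎

## 6 Additional proofs

### 6.1 Uniform convergence

**Lemma 16.** *Let $\mathcal G$ consist of the functions $y\mapsto\alpha(U^\top y)+\langle\beta(U^\top y),y\rangle$, where $U$ is a $D\times d$ matrix with orthonormal columns, and where $\alpha:\mathbb R^d\to\mathbb R$ and $\beta:\mathbb R^d\to\mathbb R^D$ have $C^{d+2}$ norm at most 1 on $B(0,2)$. For points $y_1,\dots,y_m$ in the unit ball and independent random signs $\varepsilon_j$,*
$$\mathbb E\sup_{F\in\mathcal G}\Big|\sum_j\varepsilon_jF(y_j)\Big|\le C\sqrt m.$$

*Proof.* Cut off $\alpha$ and $\beta$ smoothly between radii 1 and 2, and expand them in Fourier series on $[-\pi,\pi]^d$. On the unit ball this gives
$$F(y)=\sum_{k\in\mathbb Z^d}e^{i\langle Uk,y\rangle}\big(\alpha_k+\langle\beta_k,y\rangle\big),\qquad|\alpha_k|+|\beta_k|\le C(1+|k|)^{-d-2}.$$
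Linear functions of norm at most $s$ have Rademacher average at most $s\sqrt m$. By the contraction principle [21, Theorem 4.12], composing with a 1-Lipschitz function that vanishes at zero at most doubles such an average.

So the sines and cosines of $\langle Uk,y\rangle$ have average at most $C(1+|k|)\sqrt m$. The same bound holds for their products with linear functions of norm at most 1, by the identity $4ab=(a+b)^2-(a-b)^2$ and a second contraction. Finally, $\sum_k(1+|k|)^{-d-1}<\infty$. ∎

*Proof of Lemma 9.* Condition on $(X_i,Y_i)=(x,z)$. We bound three failure probabilities by $\delta/(3n)$ each, and then sum over $i$.

*Upper bound.* Use the true sheet, which always fits. A summand in $\hat f_i$ can be nonzero only if $X_j$ lies on the local graph with $|t(X_j)|\le r+\theta$, and then $X_j\in M_x$. So the summands lie in $[0,C]$ and have mean at most $\overline f_i\,\Gamma(\phi_+)$. By Lemma 8 and Bernstein's inequality, (a) fails with probability at most $\exp(-cn\lambda r^d\epsilon^2)$.

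*Covering.* Suppose that $\underline f_i\ge\lambda$. A maximal $h/2$-separated subset of $M_x$ has at most $C/(\lambda h^d)\le n$ points. The ball of radius $h/2$ about each of them has mass at least $c\lambda h^d$. So, except with probability $n\exp(-cn\lambda h^d)$, every point of $M_x$ is within $h$ of a latent point.

On this event, every fitting sheet satisfies $|v-g(t)|\le h+2(h+\theta)\le4h$ on $M_x$. It is therefore faithful.

*Lower bound.* Independently mark each $j\ne i$ having $X_j\in M_x$, with probability $\underline f_i/f(X_j)$. The sum defining $\hat f_i$ is at least $\sum_{j\text{ marked}}\phi(Y_j)$, and the latter has mean $(n-1)\underline f_i\,\Gamma(\phi)$. Let $Z$ be its largest absolute deviation from the mean over all faithful sheets. Put $\nu=n\underline f_ir^d$. By Lemma 8, it suffices to show that $Z\le c\epsilon\nu$.

The expected number of marked points is at most $C\nu$. We symmetrize and treat the two terms of $\phi$ separately. After rescaling $B(z,3r)$ to the unit ball, $w(t)$ belongs to $C\mathcal G$. It therefore contributes at most $C\sqrt\nu$ to $\mathbb EZ$.

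For the term $\langle b,v-g\rangle$, partition $M_x$ into at most $C(r/h)^d$ cells, each within distance $h$ of a point $x_l\in M_x$. Let $(t_l,v_l)$ be the coordinates of $x_l$. Observations from that cell have the form $x_l+2hy$ with $|y|\le1$. As a function of $y$, the term has the form in Lemma 16, with
$$\alpha(s)=\langle b(t_l+2hs),\,v_l-g(t_l+2hs)\rangle,\qquad\beta(s)=2h\,b(t_l+2hs).$$
By (3) and faithfulness, it belongs to $Ch\,\mathcal G$. Summing over cells and applying Cauchy–Schwarz gives
$$\frac{\mathbb EZ}{\nu}\le\frac{C\big(1+h(r/h)^{d/2}\big)}{\sqrt\nu}\le\frac C{\sqrt{n\lambda r^d}}+\frac{Ch}{\sqrt{n\lambda h^d}}.$$
By (1), this is at most $c\epsilon$, both when $h=c_2r$ and when $h=c_2\sqrt\epsilon$.

The summands are bounded by $C$, and their variances sum to at most $C\nu$. Talagrand's inequality in Bousquet's form [22] gives
$$Z\le2\,\mathbb EZ+C\sqrt{\nu s}+Cs$$
with probability at least $1-e^{-s}$. Take $s=\log(3n/\delta)$ and use (1) again. ∎

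### 6.2 The corrugated instance for finite $p$

Choose $\beta_+=1$ on $|x|\ge8.5$. By symmetry $\Theta_+=\Theta_-$ there, so the two profiles agree there. Fix a cutoff $\zeta\in C_c^\infty(-9,9)$ with $\zeta\ge0$ and $\zeta=1$ on $[-8.5,8.5]$. Write $W_\pm=u_\pm/a$. By (6),
$$\Delta_j:=m_+W_+^j-m_-W_-^j=\zeta m\,\big[R_j^+(x,\Theta_+)-R_j^-(x,\Theta_-)\big].$$

Call $F(x,\vartheta)$ *oscillatory* if it is smooth, supported in $|x|\le9$, periodic with mean zero in $\vartheta$, and has each derivative bounded uniformly in $h$ and $\epsilon$. The functions $\zeta mR_j^\pm$ are oscillatory, and so are $\zeta mR_0^\pm/\epsilon$.

Let $\tilde F$ be the mean-zero primitive of $F$ in $\vartheta$. For either sign,
$$F(x,\Theta)=\frac d{dx}\big[h\beta\tilde F(x,\Theta)\big]-h\,\big[\partial_x(\beta\tilde F)\big](x,\Theta).$$
Let $\mathcal I$ denote integration from $-10$. Iterating the identity gives, for $1\le k\le p$,
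$$\mathcal I^k[F(\cdot,\Theta)]=h^kF_k(x,\Theta)+O(h^{p+2})\quad\text{on }[-10,10],\tag{8}$$
with $F_k$ oscillatory. At $x=10$ the first term vanishes. So $\int x^i\Delta_j=O(h^{p+2})$ for all $i<p$.

We now make the relevant moments vanish exactly. Add $\zeta\,q(x,W_+)$ to $m_+$, where $q$ is a polynomial of total degree less than $p$. This replaces $\Delta_j$ by $\tilde\Delta_j=\Delta_j+\zeta\,q(x,W_+)W_+^j$. We require
$$\int x^i\tilde\Delta_j=0\qquad(i+j<p).$$
This is a square linear system for the coefficients of $q$. By (8), its matrix has entries
$$\int\zeta x^{i+i'}W_+^{j+j'}=\mu_{j+j'}\int\zeta x^{i+i'}+O(h+\epsilon).$$
The leading matrix is the Gram matrix of distinct monomials under the product of $\zeta\,dx$ and the arcsine law. It is positive definite. For small $\epsilon$ there is therefore a solution with coefficients $O(h^{p+2})$. Since $h^2\le C\epsilon$, the perturbation of $m_+$ is $o(\epsilon)$.

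Set $G_j=a^j\mathcal I^{p-j}\tilde\Delta_j$. By the moment conditions it is supported in $[-9,9]$, where $m_-\ge1/2$. By (8),
$$|G_0|\le C\epsilon h^p,\qquad|G_j|\le Ca^jh^{p-j}\quad(j\ge1).$$
As $a\asymp\sqrt\epsilon\,h$, all of these are at most $Cah^{p-1}$. Also $|u_\pm|\le a\le(ah^{p-1})^{1/p}$ and $|m_+-m_-|\le C\epsilon m_-$. So Lemma 14 applies when $s$ is a large constant times $(ah^{p-1})^{1/p}$. ∎

### 6.3 The corrugated instance for independent noise

We prove (7). Take $\beta_\pm=1\mp x/20$ on all of $[-11,11]$. Let
$$N=\lfloor s/(5eC_1h)\rfloor,\qquad\Lambda=C_1N/s,\qquad\varphi=\varphi_{N,s}.$$
Then $\Lambda\ge N$ and $a\Lambda\le5h\Lambda\le1/e$.

The two noisy coordinates have joint density proportional to
$$q_\pm(y,v)=\int m_\pm(x)\,\varphi(y-x)\,\varphi(v-u_\pm(x))\,dx.$$
Both functions have mass at least 1, so it suffices to bound $\|q_+-q_-\|_1$.

Expand $\varphi(v-u_\pm)$ in powers of $u_\pm$ to degree $N-1$. By (5), the remainder has $L^1(dv)$ norm at most $(a\Lambda)^N\le e^{-N}$. Write
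$$R_j^\pm(x,\vartheta)=\sum_{l\ne0}R_{jl}^\pm(x)e^{il\vartheta},\qquad F_{jl}^\pm(x,y)=m(x)\varphi(y-x)R_{jl}^\pm(x).$$
The terms $\mu_j$ in (6) cancel between the two models, leaving
$$\|q_+-q_-\|_1\le Ce^{-N}+\sum_\pm\sum_{j<N}\frac{(a\Lambda)^j}{j!}\sum_{l\ne0}\int\Big|\int F_{jl}^\pm\,e^{il\Theta_\pm}\,dx\Big|\,dy.\tag{9}$$

For real $\vartheta$, the function $R_j^\pm$ is holomorphic in $x$ on the complex disc $|x|\le11$, and is bounded there by $C^{j+1}$. Cauchy's estimate bounds the $k$th derivative of $R_{jl}^\pm$ on $[-10,10]$ by $C^{j+1}k!$, which is at most $C^{j+1}\Lambda^k$ for $k\le N$. With (5) and Leibniz's rule, this gives
$$\|\partial_x^kF_{jl}^\pm\|_{L^1(dx\,dy)}\le C^{j+1}(3\Lambda)^k\qquad(k\le N).$$

Let $\mathcal DF=\partial_x(\beta F)$. Because $\beta$ is affine,
$$\partial_x^k\mathcal DF=\beta\,\partial_x^{k+1}F+(k+1)\beta'\,\partial_x^kF.$$
On $[-10,10]$ we have $|\beta|\le3/2$ and $|\beta'|=1/20$. So each application of $\mathcal D$ uses up one derivative and multiplies the preceding bounds by at most $5\Lambda$. Hence $\|\mathcal D^NF_{jl}^\pm\|_1\le C^{j+1}(5\Lambda)^N$.

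Integrating by parts $N$ times gives
$$\int Fe^{il\Theta}\,dx=(ih/l)^N\int(\mathcal D^NF)\,e^{il\Theta}\,dx.$$
Each double integral in (9) is therefore at most $C^{j+1}|l|^{-N}e^{-N}$. The sum over $l$ is bounded because $N\ge2$, and the sum over $j$ is bounded because of the factor $1/j!$. This proves (7). ∎

## 7 Discussion

For every finite $p$, the noise radius at which the latent cluster tree stops being identifiable is $\theta_p$, up to constants depending on $d$ and $p$. The case $p=1$ shows that no argument using only the size of the noise can go beyond $\epsilon\min(\sigma,\tau)$. Independence raises the radius to $\min(\sigma,\tau\sqrt\epsilon)$. With $n$ samples, no method improves on this by more than a factor of order $\log n$.

Two questions remain open here. For independent noise of *unknown* law with $\tau\sqrt\epsilon\ll\theta\ll\min(\sigma,\tau)$, we have the exponential lower bound but no matching upper bound. We also do not know whether the scores in Figure 1, or substitutes satisfying Lemma 9, can be computed in polynomial time.
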